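\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{When Is a Slower Cycle Better?\\ Resonance and Rigidity in Periodic Ergodic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which time-homogeneous controlled diffusions have the following property: for every time-periodic reward, the optimal long-run average is nondecreasing in the period. We first consider nondegenerate, weakly dissipative systems on $\R^d$ with Lipschitz coefficients and a compact convex control set. The property fails whenever the control acts on the dynamics, and a resonance of any height can be placed at any period. We then consider smooth convex elliptic Hamiltonians on the torus, with control of both drift and diffusion. Unless the Hamiltonian is affine, the property forces the optimal stationary diffusions to be reversible, with a density of Gibbs form in the reward and the relative value function. The converse holds when the stationary Hamilton--Jacobi--Bellman equations are smoothly solvable. Among Hamiltonians that are finite everywhere, only the affine and the reversible quadratic ones have the property. This is a converse to the known frequency monotonicity of periodic principal eigenvalues. Finally, we prove the property for some fully nonlinear Hamiltonians, including a logarithmic Monge--Amp\`ere operator.
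\end{abstract}

\section{Introduction}

Consider a controller who collects a cyclic reward of period $\tau$ and pays a running cost $\ell$. The best long-run average is
\begin{align}\label{value}
\rho_V(\tau)=\sup_u\limsup_{S\to\infty}\frac1S E\int_0^S\big[V(t/\tau,X_t)-\ell(X_t,u_t)\big]dt,
\end{align}
where $V(s,x)$ is $1$-periodic in $s$ and the state follows
\begin{align}\label{sde}
dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dB_t .
\end{align}
A longer period leaves more time to move the state to where the reward will be. One may therefore expect $\rho_V$ to be nondecreasing. We ask for which controlled systems this is true for every $V$.

For a fixed period, Ma--Zhao \cite{MZ} studied ergodic control with periodic coefficients, a weakly dissipative drift and a controlled diffusion. They showed that the value does not depend on the initial condition, and related it to a periodic Hamilton--Jacobi--Bellman (HJB) equation. In our case this equation reads
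\begin{align}\label{hjb}
\tau^{-1}\partial_sw+F(x,Dw,D^2w)+V(s,x)=\rho,\qquad w(s+1,\cdot)=w(s,\cdot).
\end{align}
See Arisawa--Lions \cite{AL} for the stationary theory. The dependence of $\rho$ on $\tau$ is not discussed in \cite{MZ}.

Two lines of earlier work bear on the question. The first concerns principal eigenvalues. If $F=\Delta w+|Dw|^2$, the substitution $y=e^w$ turns \eqref{hjb} into a linear periodic eigenvalue problem. Liu--Lou--Peng--Zhou \cite{LLPZ} proved that such eigenvalues are monotone in the frequency, which settled a conjecture of Hutson--Mischaikow--Pol\'a\v{c}ik \cite{HMP}. They also gave counterexamples in which the drift or the diffusion depends on time. Katriel \cite{Kat} obtained a matrix version of the monotonicity. Mazari-Fouquer \cite{Maz} revisited results of this type through effective Hamiltonians of viscous Hamilton--Jacobi equations, and compared quadratic with non-quadratic Hamiltonians.

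The second line concerns slow driving. The first correction to the slow limit is a geometric phase in the sense of Berry \cite{Ber}; see Sinitsyn--Nemenman \cite{SN} for Markov processes. For switched linear systems, Monmarch\'e--Schreiber--Strickler \cite{MSS} computed the first corrections to the slow and fast limits, and found non-monotone examples with asymmetric dispersal.

We know of no earlier characterization of the systems for which monotonicity holds, and of no such monotonicity theorem with a controlled diffusion. Our results are as follows.

(1) In the setting of \cite{MZ}, with Lipschitz time-homogeneous dynamics and a compact convex control set (Assumption \ref{A1}), monotonicity fails for every system on which the control acts. Given $\tau_0$ and $M$, there is a reward $V=\theta(s)f(x)$ with
\[
\rho_V(\tau_0)\ge M,\qquad \limsup_{\tau\to0}\rho_V(\tau)\le0,\qquad\limsup_{\tau\to\infty}\rho_V(\tau)\le0
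\]
(Theorem \ref{resonance}). The Hamiltonian need not be smooth.

(2) On the torus we allow unbounded controls and take $F$ smooth, convex and elliptic on its domain (Assumption \ref{A2}). Suppose that $F$ is not affine and that monotonicity holds for every $V$. Then, for every static reward $f$ with a smooth relative value function $w$, the optimal diffusion is reversible with density proportional to
\[
\exp\big(h+cw+\gamma f\big).
\]
The function $h$ and the constants $c,\gamma\ge0$ do not depend on $f$ (Theorem \ref{mono}). This condition is also sufficient if the stationary HJB equations are smoothly solvable (Theorem \ref{iff}).

(3) If such an $F$ is finite everywhere, then $\gamma=0$ and we are in the quadratic case. Thus the theorem of \cite{LLPZ} extends to no other non-affine Hamiltonian of this class (Theorem \ref{finite}). The case $\gamma>0$ does occur when $F$ has a restricted domain. In particular, monotonicity holds for $F=-\log\det(I-D^2w)$, which describes pure volatility control (Theorem \ref{examples}).

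Section \ref{prelim} describes the two settings, and Section \ref{res} proves (1). Section \ref{phase} shows that monotonicity forces the geometric phase to vanish. Section \ref{gibbs} classifies the Hamiltonians without geometric phase. Section \ref{monosec} deduces the monotonicity results, and Section \ref{conn} gives the examples.

\section{Preliminaries}\label{prelim}

We write $a=\frac12\sigma\sigma'$ and $\cL^u\phi=b\cdot D\phi+a:D^2\phi$. The space of symmetric $d\times d$ matrices is $\mathbb S^d$. For $g\in\mathbb S^d$ we put $g(\xi,\eta)=g\xi\cdot\eta$ and $g(\xi)=g(\xi,\xi)$. The integral of $\psi$ against a measure $\nu$ is $\nu\psi$.

\emph{Bounded controls.} In Section \ref{res} the state space is $\R^d$, and we use the following conditions.

\begin{assumption}\label{A1}
1) The set $U\subset\R^k$ is nonempty, compact and convex.\\
2) The maps $b,\sigma,\ell$ are Lipschitz on $\R^d\times U$, and $\ell\ge0$.\\
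3) There are $K_0,\lambda>0$ with $2\langle x,b(x,u)\rangle\le K_0-\lambda|x|^2$ on $\R^d\times U$.\\
4) There are $0<\underline\sigma<\overline\sigma$ with $\underline\sigma I\le\sigma\sigma'\le\overline\sigma I$ on $\R^d\times U$.
\end{assumption}

The supremum in \eqref{value} is over $\tau$-periodic feedbacks $u(t,x)\in U$ that are c\`adl\`ag in $t$ and Lipschitz in $x$ uniformly in $t$. The Lipschitz constant may depend on the feedback. We take $X_0=0$; any other initial state would serve equally well. Let $\cA$ be the set of Lipschitz maps $v:\R^d\to U$, and let $P_t^v$ be the semigroup of \eqref{sde} under $u_t=v(X_t)$. We need some standard estimates, uniformly in the feedback.

\begin{lemma}\label{unif}
Let Assumption \ref{A1} hold and fix $T>0$.

1) There is $C_0$ such that $E|X_t|^2\le C_0+e^{-\lambda t}E|X_0|^2$ under every control.

2) Put $\|g\|_T=\sup E\int_0^T|g(X_t)|dt$, the supremum being over $v\in\cA$ and initial laws with second moment at most $C_0$. If Borel functions $g_n$ are uniformly bounded and tend to $0$ in $L^1_{loc}$, then $\|g_n\|_T\to0$.

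3) For $t>0$, the family $\{P^v_t\psi: v\in\cA,\ \psi\in C_b,\ |\psi|\le1\}$ is locally equicontinuous.

4) Each $v\in\cA$ has a unique invariant law $\mu^v$. It is absolutely continuous and has full support. There are $C$ and $\bar\alpha<1$, independent of $v$, with
\[
|P^v_{jT}\psi(x)-\mu^v\psi|\le C\bar\alpha^{\,j}(1+|x|^2)\|\psi\|_\infty,\qquad j\ge0 .
\]
For $v,v'\in\cA$, the iterates of the kernel $P^v_TP^{v'}_T$ converge in total variation to an invariant law with finite second moment.
\end{lemma}

\begin{proof}
It\^o's formula gives 1), and also $E\sup_{t\le T}|X_t|^2\le C(1+E|X_0|^2)$. By Krylov's estimate \cite[Chapter 2]{Kry}, the expected integral of $|g(X_t)|$ up to the exit from a ball $B_R$ is at most $C_R\|g\|_{L^d(B_R)}$. Hence
\[
\|g\|_T\le C_R\|g\|_{L^d(B_R)}+CR^{-2}\|g\|_\infty,
\]
which gives 2).

The function $P^v_t\psi$ solves $\partial_t\varphi=\cL^v\varphi$. The H\"older and Harnack estimates of Krylov--Safonov \cite{KS} depend on the coefficients only through the ellipticity constants and local bounds for the drift. The first gives 3). The second gives $P^v_T(x,\cdot)\ge\alpha P^v_{T/2}(0,\cdot)$ for $|x|\le R$, with $\alpha=\alpha(R,T)>0$. Together with 1), Harris' theorem in the quantitative form of Hairer--Mattingly \cite{HM} now gives the invariant laws and the convergence in 4). Absolute continuity follows from 2), and full support from the strong maximum principle.
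\end{proof}

\emph{Unbounded controls.} From Section \ref{phase} on, the state space is $\T^d=\R^d/\mathbb Z^d$ and the system is specified by its Hamiltonian.

\begin{assumption}\label{A2}
The set $\cO\subset\T^d\times\R^d\times\mathbb S^d$ is open, and each fibre $\cO_x$ is convex and contains $(0,0)$. The function $F(x,p,Y)$ is $C^\infty$ on $\cO$ and convex in $(p,Y)$, and $F_Y$ is positive definite.
\end{assumption}

Let $\cW$ be the set of $w\in C^\infty(\T^d)$ with $(x,Dw,D^2w)\in\cO$ for all $x$, and write $F[w]=F(x,Dw,D^2w)$. The set $\cW$ is convex, open for the $C^2$ norm, and contains $0$.

The control is now the pair $u=(b,a)$ itself, with $a$ positive definite. Its cost is
\[
\ell(x,u)=\sup_{(p,Y)\in\cO_x}\{b\cdot p+a:Y-F(x,p,Y)\}\in[-F(x,0,0),+\infty],
\]
which is convex in $u$. Admissible feedbacks have the form $u(t/\tau,x)$, where $u(s,x)$ is smooth and $1$-periodic in $s$. Each has a unique $1$-periodic family of smooth positive probability densities $\mu_s$ solving
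\begin{align}\label{fp}
\tau^{-1}\partial_s\mu=(\cL^u)^*\mu .
\end{align}
Writing $\iint$ for the integral over $[0,1]\times\T^d$, the value \eqref{value} takes the form
\[
\rho_V(\tau)=\sup_u\iint\big(V-\ell(x,u)\big)\mu .
\]

For $w\in\cW$ put $u[w]=(F_p,F_Y)(x,Dw,D^2w)$ and $L_w=\cL^{u[w]}$. Thus $L_w$ is the linearization of $F$ at $w$. Let $m[w]$ be its invariant probability density. By elliptic theory, $m[w]$ is smooth and positive, and it depends smoothly on the parameters of any smooth finite-dimensional family in $\cW$. We have
\begin{align}\label{fenchel}
\ell(x,u)\ge\cL^uw-F[w],\qquad\text{with equality for }u=u[w].
\end{align}
So if $F[w]+f$ is constant, then $u[w]$ is optimal for the static reward $f$, and $w$ is the relative value function.

A \emph{loop} is a smooth $1$-periodic family $w_s\in\cW$. By \eqref{fp} and \eqref{fenchel}, every loop and every admissible feedback satisfy
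\begin{align}\label{key}
\iint\ell(x,u)\mu\ge-\iint\big(F[w_s]+\tau^{-1}\partial_sw_s\big)\mu,\qquad\text{with equality for }u=u[w_s].
\end{align}
In particular, if a loop solves \eqref{hjb}, the constant there is $\rho_V(\tau)$.

\begin{definition}
1) $F$ is \emph{period-monotone} if $\rho_V$ is nondecreasing on $(0,\infty)$ for every smooth $V$ that is $1$-periodic in $s$.\\
2) $F$ is \emph{affine} if $w\mapsto F[w]$ is affine on $\cW$.\\
3) $F$ is \emph{Gibbsian} if there are $h\in C^\infty(\T^d)$ and constants $c,\gamma\ge0$, not both zero, such that for every $w\in\cW$ the operator $L_w$ is symmetric with respect to the measure
\[
\exp\big(h+cw-\gamma F[w]\big)dx .
\]
\end{definition}

In the Gibbsian case $m[w]$ is proportional to this density.

\section{Resonance results}\label{res}

Throughout this section Assumption \ref{A1} holds. For $J=(p,Y)\in\R^d\times\mathbb S^d$, put
\[
H(x,J)=\max_{u\in U}\{b(x,u)\cdot p+a(x,u):Y\}.
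\]
Write $J\psi=(D\psi,D^2\psi)$ and $H[\psi]=H(x,J\psi)$, and define the regret $R(\psi,v)=H[\psi]-\cL^v\psi\ge0$.

We first show that a small, rapidly oscillating function can saturate the control. After it has been added, one feedback is nearly optimal for every $\psi$.

\begin{lemma}\label{saturate}
For each $T>0$ there are $\phi_n\in C_c^\infty(\R^d)$ and $v_n\in\cA$ such that $\|\phi_n\|_\infty\to0$ and
\[
\|R(\phi_n+\psi,v_n)\|_T\to0\qquad\text{for every }\psi\in C_c^\infty(\R^d).
\]
\end{lemma}

\begin{proof}
The second difference
\[
\delta(x,J,j)=H(x,J+j)+H(x,J-j)-2H(x,J)
\]
is nonnegative, and it is even and convex in $j$. Let $\Xi$ consist of the vectors $e_i$ and $e_i+e_j$, $i<j$. Let $(E_l)$ be the list of the elements $(\xi,0)$ and $(0,\xi\otimes\xi)$ with $\xi\in\Xi$. They span $\R^d\times\mathbb S^d$. For $r\in\mathbb N$ put $\delta_r(x,J)=\sum_l\delta(x,J,rE_l)$. Any bounded set of $j$ lies in the convex hull of the points $\pm rE_l$ for large $r$, and on that hull $\delta(x,J,j)\le\delta_r(x,J)$.

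Take $\chi\in C_c^\infty$ equal to $1$ on $B_1$, and independent standard normal variables $\alpha_\xi,\beta_\xi$. Set
\[
\phi_n(x)=\frac1n\chi(x/n)\sum_{\xi\in\Xi}\big(\alpha_\xi\cos(n^3\xi\cdot x)+\beta_\xi\sin(n^3\xi\cdot x)\big).
\]
Then $\|\phi_n\|_\infty\to0$. For fixed $|x|<n$ we have $J\phi_n(x)=\sum_lZ_lE_l$. By rotation invariance of $(\alpha_\xi,\beta_\xi)$, the $Z_l$ are independent normal variables with standard deviation $n^2$ or $n^5$. Their densities are therefore at most $n^{-2}$.

A convex Lipschitz function $k$ on $\R$ satisfies
\[
\int_\R[k(z+r)+k(z-r)-2k(z)]dz=r^2k''(\R)\le2r^2\,\mathrm{Lip}(k).
\]
Apply this to the $l$-th term of $\delta_r$, conditionally on all the variables except $Z_l$. We obtain
\[
E\int_{B_r}\delta_r(x,J\phi_n)dx\le C_rn^{-2},\qquad n>r .
\]
This is summable in $n$. Hence, almost surely, the integrals tend to $0$ for every $r$. Fix such a realization. For $\psi\in C_c^\infty$, the functions $\delta(x,J\phi_n,J\psi)$ are then uniformly bounded and tend to $0$ in $L^1$.

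Choose a Borel maximizer of $u\mapsto\cL^u\phi_n(x)$. Its mollifications belong to $\cA$, since $U$ is compact and convex, and they converge to it almost everywhere. By Lemma \ref{unif} 2), one of them, $v_n$, satisfies $\|R(\phi_n,v_n)\|_T\le1/n$. Finally,
\[
R(\phi_n+\psi,v_n)\le R(\phi_n+\psi,v_n)+R(\phi_n-\psi,v_n)=\delta(x,J\phi_n,J\psi)+2R(\phi_n,v_n),
\]
and Lemma \ref{unif} 2) finishes the proof.
\end{proof}

\begin{theorem}\label{resonance}
Let Assumption \ref{A1} hold, and suppose that $u\mapsto(b,a)(x,u)$ is nonconstant for some $x$. For any $\tau_0,M>0$ there are a smooth $1$-periodic $\theta\ge0$, a compactly supported Lipschitz function $f$ and a constant $C$ such that $V(s,x)=\theta(s)f(x)$ satisfies
\[
\rho_V(\tau_0)\ge M,\qquad\rho_V(\tau)\le C\min\{\tau^{1/2},\tau^{-1}\}\quad\text{for all }\tau>0 .
\]
\end{theorem}

\begin{proof}
Put $T=\tau_0/2$ and take $\phi_n,v_n$ from Lemma \ref{saturate}. All invariant and periodic laws below have second moment at most $C_0$, by Lemma \ref{unif} 1). We may therefore pass to weakly convergent subsequences. In particular, let $\mu^{v_n}\to\mu_*$.

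\emph{Step 1. There is $v\in\cA$ with $\mu^v\ne\mu_*$.}
Otherwise $\mu_*$ is absolutely continuous, has full support, and satisfies $\mu_*(\cL^v\psi)=0$ for all $v\in\cA$ and $\psi\in C_c^\infty$. By mollification the identity extends to Borel $v$. Taking maximizers and minimizers gives $\mu_*(H[\psi]+H[-\psi])=0$. The integrand is continuous and nonnegative, so it vanishes everywhere. Thus $\cL^u\psi(x)$ never depends on $u$, contrary to the hypothesis.

\emph{Step 2. Alternating $v$ and $v_n$ moves the law.}
Let $u_n$ be the $\tau_0$-periodic feedback equal to $v$ on $[0,T)$ and to $v_n$ on $[T,2T)$. Let $\nu_n$ be the invariant law of $P_T^vP_T^{v_n}$, and put $\nu_n'=\nu_nP_T^v$. Then $\nu_n'P_T^{v_n}=\nu_n$. Let $\nu_n\to\nu$ and $\nu_n'\to\nu'$. We claim that $\nu\ne\nu'$.

Suppose that $\nu=\nu'$. Then $\nu=\nu P^v_T$, so $\nu=\mu^v$. On the other hand, for $\psi\in C_b$ and $j\ge0$, Lemma \ref{unif} 3) gives
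\[
\nu_n'P^{v_n}_{(j+1)T}\psi-\nu_n'P^{v_n}_{jT}\psi=(\nu_n-\nu_n')P^{v_n}_{jT}\psi\to0 .
\]
Hence $\nu_n'P_{jT}^{v_n}\psi\to\nu\psi$ for every $j$. Lemma \ref{unif} 4) then yields $|\nu\psi-\mu_*\psi|\le C\bar\alpha^{\,j}$ for every $j$. So $\nu=\mu_*$, which contradicts Step 1.

We can therefore fix $\psi\in C_c^\infty$ with $\nu'\psi-\nu\psi=3$.

\emph{Step 3. The lower bound.}
Choose a smooth $1$-periodic $\theta$ with values in $[0,1]$, vanishing on $[0,\frac12]$, such that
\[
\tau_0\,\sup_{x,u}|\cL^u\psi(x)|\int_{1/2}^1(1-\theta)ds\le1 .
\]
Put $f_n=-H[\phi_n+\psi]$, which is Lipschitz with compact support. Start the process from $\nu_n$ and use $u_n$. Then
\[
E\int_0^{\tau_0}\theta(t/\tau_0)f_n(X_t)dt=-E\int_T^{2T}\theta(t/\tau_0)\big[\cL^{v_n}\psi+\cL^{v_n}\phi_n+R(\phi_n+\psi,v_n)\big](X_t)dt .
\]
By It\^o's formula and the choice of $\theta$, the first term contributes at least $\nu_n'\psi-\nu_n\psi-1$, which tends to $2$. Again by It\^o's formula, the second contributes
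\[
\tau_0^{-1}E\int_T^{2T}\theta'(t/\tau_0)\phi_n(X_t)dt\to0 .
\]
The third tends to $0$ by Lemma \ref{saturate}. Fix $n$ for which the total is at least $1$, and let $f=\Lambda f_n$ with $\Lambda>0$.

Starting from $X_0=0$, the law of $X_{j\tau_0}$ under $u_n$ converges to $\nu_n$ in total variation. By Lemma \ref{unif} 1), the average cost is at most a constant $C_1$ independent of $\Lambda$. Hence $\rho_V(\tau_0)\ge\Lambda/\tau_0-C_1$, which exceeds $M$ for large $\Lambda$.

\emph{Step 4. The upper bound.}
Let $w=\Lambda(\phi_n+\psi)$, so that $f\le-\cL^uw$ for all $u\in U$. Under any control, It\^o's formula gives
\[
E\int_0^S\theta(t/\tau)f(X_t)dt\le2\|w\|_\infty+\frac S\tau\|\theta'\|_\infty\|w\|_\infty .
\]
Since $\ell\ge0$, we get $\rho_V(\tau)\le C/\tau$.

Let $\bar\theta$ be the mean of $\theta$. The same estimate shows that $\bar\theta f(X_t)$ has nonpositive long-run average. For $\tau\le1$ and $t\in[j\tau,(j+1)\tau]$ we have $E|X_t-X_{j\tau}|\le C\tau^{1/2}$. Since $f$ is Lipschitz and $\theta-\bar\theta$ has mean zero, the long-run average of $(\theta(t/\tau)-\bar\theta)f(X_t)$ is at most $C\tau^{1/2}$. Thus $\rho_V(\tau)\le C\tau^{1/2}$ for $\tau\le 1$.
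\end{proof}

\begin{remark}
The hypothesis on $(b,a)$ is necessary. If it fails, the law of $X_t$ converges to one fixed invariant law under every control, and $\rho_V$ does not depend on $\tau$. Note also that the reward constructed above may be large and oscillate rapidly in $x$.
\end{remark}

\section{Geometric phase}\label{phase}

From now on we work on $\T^d$ under Assumption \ref{A2}. The geometric phase of a loop is
\[
\Gamma(w)=\iint m[w_s]\,\partial_sw_s .
\]

\begin{lemma}\label{slow}
Let $w_s$ be a loop and $V(s,\cdot)=-F[w_s]$. There is $C$ such that, for all $\tau>0$,
\[
\frac{\Gamma(w)}\tau-\frac C{\tau^2}\le\rho_V(\tau)\le\frac C\tau .
\]
Consequently, if $F$ is period-monotone, then $\Gamma$ vanishes on every loop.
\end{lemma}

\begin{proof}
By \eqref{key}, the payoff of any feedback is at most $\tau^{-1}\iint\mu\,\partial_sw_s$. This gives the upper bound. Equality holds for $u=u[w_s]$, and we now use this feedback. Let $\chi_s$ be the mean-zero solution of
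\[
L_{w_s}\chi_s=\partial_sw_s-\int m[w_s]\,\partial_sw_s\,dx .
\]
It is smooth, periodic and independent of $\tau$. By \eqref{fp},
\[
\iint\mu\,\partial_sw_s=\Gamma(w)+\iint\mu\,L_{w_s}\chi_s=\Gamma(w)-\frac1\tau\iint\mu\,\partial_s\chi_s ,
\]
which gives the lower bound.

If $\rho_V$ is nondecreasing, the upper bound forces $\rho_V\le0$, and hence $\Gamma(w)\le0$. Reversing the loop changes the sign of $\Gamma$.
\end{proof}

For $\phi\in C^\infty(\T^d)$, let $\partial_\phi$ denote the derivative with respect to $w$ in the direction $\phi$. At a given $w\in\cW$ we write $L=L_w$ and $m=m[w]$, and put
\[
(\phi,\psi)=\int\phi\psi\,m\,dx,\qquad\Pi\phi=(\phi,1),\qquad A\phi=\partial_\phi\log m .
\]
The linear operator $A$ describes the response of the optimal law. It satisfies $A1=0$ and $\Pi A=0$. Unless another measure is named, symmetry and the adjoint $\dagger$ refer to $(\cdot,\cdot)$.

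\begin{lemma}\label{closed}
$\Gamma$ vanishes on every loop if and only if $A$ is symmetric at every $w\in\cW$.
\end{lemma}

\begin{proof}
On a smooth family $w(r,s)$, the $1$-form $\int m[w]\,dw$ has exterior derivative
\[
[(A\partial_rw,\partial_sw)-(A\partial_sw,\partial_rw)]\,dr\wedge ds .
\]
For necessity, apply Stokes' theorem to small discs in the planes $w+r\phi+s\psi$. For sufficiency, apply it to the cone $rw_s$, $0\le r\le1$.
\end{proof}

\section{Gibbs law}\label{gibbs}

We now determine when $A$ is symmetric. Let $(b,a)=u[w]$, and split $L$ as
\begin{align}\label{split}
L=m^{-1}\dv(maD\,\cdot\,)+\zeta\cdot D,\qquad\zeta=b-\dv a-aD\log m .
\end{align}
Invariance of $m$ means $\dv(m\zeta)=0$. Hence $L^\dagger=L-2\zeta\cdot D$.

Let $Q(\phi,\psi)=\partial_\phi\partial_\psi F[w]$. This is the Hessian of $F$ in $(p,Y)$, applied to $(D\phi,D^2\phi)$ and $(D\psi,D^2\psi)$. In particular $Q(\phi,\phi)\ge0$. The relation
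\[
(K\phi,\psi)=\int Q(\phi,\psi)\,m\,dx
\]
defines a symmetric differential operator $K$ of order at most $4$. We form symbols by replacing $D$ with $\xi$. The symbol of $K$ in degree $4$ is
\[
q(\xi)=F_{YY}(\xi\otimes\xi,\xi\otimes\xi)\ge0 .
\]
The Hessian is positive semidefinite, and the matrices $\xi\otimes\xi$ span $\mathbb S^d$. So at any point,
\begin{align}\label{psd}
q\equiv0\quad\Longrightarrow\quad F_{YY}=0\ \text{ and }\ F_{pY}=0 .
\end{align}
Differentiating $\int mL\psi\,dx=0$ in the direction $\phi$ gives $(A\phi,L\psi)+(K\phi,\psi)=0$, that is,
\begin{align}\label{response}
L^\dagger A=-K .
\end{align}

We shall use one symbol computation several times. Suppose that on some open set a differential operator $\mathcal D$ has order at most $k$, has symbol $\pi(x,\xi)$ in degree $k$, and satisfies $\mathcal DL=L^\dagger\mathcal D$. Then $[\mathcal D,L]=-2(\zeta\cdot D)\mathcal D$. The terms of degree $k+1$ give
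\begin{align}\label{symbol}
\nabla_\xi\pi\cdot\nabla_xa(\xi)-\nabla_\xi a(\xi)\cdot\nabla_x\pi+2(\zeta\cdot\xi)\,\pi=0 .
\end{align}

In general $A$ is nonlocal. The next lemma shows that symmetry makes it local, up to a term of rank one.

\begin{lemma}\label{local}
Suppose that $A$ is symmetric at every point of $\cW$. For each $w\in\cW$ there are a number $c$ and a smooth $g:\T^d\to\mathbb S^d$ such that
\begin{align}\label{Aform}
A=c(1-\Pi)-G,\qquad G=m^{-1}\dv(mgD\,\cdot\,).
\end{align}
Moreover $q(\xi)=a(\xi)g(\xi)$, we have $(c-G)L=L^\dagger(c-G)$, and \eqref{symbol} holds with $\pi=g(\xi)$.
\end{lemma}

\begin{proof}
If $Q\equiv0$ at $w$, then \eqref{response} and $\Pi A=0$ give $A=0$, and we take $c=0$, $g=0$. Assume now that $Q\not\equiv0$.

\emph{Step 1. $A\phi$ is constant away from a small support.}
By \eqref{response} and symmetry, $AL=-K$. Hence $KL=-L^\dagger AL=L^\dagger K$ at every point of $\cW$. If $q\not\equiv0$ somewhere on $\T^d$, let $k=4$ and $\pi=q$. Otherwise \eqref{psd} shows that $K$ has order $k=2$, with symbol $\pi=-F_{pp}(\xi,\xi)$. In both cases there is an open ball $B_0$ such that $\pi(x,\cdot)\not\equiv0$ for every $x\in B_0$. Call a closed ball small if its radius is less than $1/100$ and less than the radius of $B_0$.

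Let $\phi$ be supported in a small ball $B$, and replace $w$ by $w+\varepsilon\phi$. On the nonempty open set $B_0\setminus B$ the derivatives of $F$ are unchanged. So $a$, $b$, the order of $K$ and $\pi$ are unchanged there. By \eqref{symbol}, $\zeta$ is unchanged there, and by \eqref{split} so is $D\log m$. Hence $DA\phi=0$ on $B_0\setminus B$.

Also $L^\dagger A\phi=-K\phi=0$ on the connected set $\T^d\setminus B$, and $L^\dagger1=0$. By unique continuation for second-order elliptic equations with smooth coefficients \cite{Aro}, $A\phi$ equals a constant $\kappa(\phi)$ on $\T^d\setminus B$.

\emph{Step 2. Removing the constant.}
If $\phi$ and $\psi$ are supported in disjoint small balls, symmetry gives $\kappa(\phi)\Pi\psi=\kappa(\psi)\Pi\phi$. Given two small balls, there is a third disjoint from both. Therefore $\kappa(\phi)=-c\,\Pi\phi$, with one number $c$ for all such $\phi$.

The operator $\tilde A=A+c\Pi$ thus maps functions supported in a small ball to functions supported in the same ball. By a partition of unity, it does not increase supports. Peetre's theorem \cite{Pee} states that such a linear map on smooth functions is locally a differential operator with smooth coefficients.

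Since $L^\dagger\tilde A=-K$ and $L^\dagger$ is elliptic, $\tilde A$ has order at most $2$. It is symmetric and $\tilde A1=c$. Hence $\tilde A=c-G$ for some $g$. The terms of degree $4$ in $L^\dagger\tilde A=-K$ give $q(\xi)=a(\xi)g(\xi)$. Taking adjoints gives $\tilde AL=-K=L^\dagger\tilde A$, and \eqref{symbol} follows.
\end{proof}

\begin{theorem}\label{classify}
Under Assumption \ref{A2}, $\Gamma$ vanishes on every loop if and only if $F$ is affine or Gibbsian.
\end{theorem}

\begin{proof}
If $F$ is affine, then $A=0$. If $F$ is Gibbsian, differentiate $\log m$ and use $\Pi A=0$ to get
\begin{align}\label{Agibbs}
A=c(1-\Pi)-\gamma L ,
\end{align}
which is symmetric. In both cases $\Gamma\equiv0$ by Lemma \ref{closed}.

Conversely, let $\Gamma\equiv0$, so that Lemma \ref{local} applies. We proceed in four steps.

\emph{Step 1. At each point, $g$ is a multiple of $a$.}
The linear map $g\mapsto a(\xi)g(\xi)$ is injective, so it has a left inverse that is smooth in $a$. Hence there is a smooth $\hat g$ on $\cO$ such that $g=\hat g(x,Dw,D^2w)$ for all $w\in\cW$. Applying \eqref{Aform} to one nonconstant function shows that $c$ is also smooth along finite-dimensional families.

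Fix $w$ and $x_0$. Let $a^\eta$ and $g^\eta$ be the derivatives of $F_Y$ and $\hat g$ with respect to $Y$ in the direction $\eta\otimes\eta$, evaluated at $(x_0,Dw(x_0),D^2w(x_0))$. We claim that
\begin{align}\label{sym}
a^\eta(\xi)=a^\xi(\eta),\qquad g^\eta(\xi)=g^\xi(\eta).
\end{align}
The first identity is the symmetry of $F_{YY}$. For the second, note that $\partial_\psi(A\phi)=\partial_\psi\partial_\phi\log m$ is symmetric in $\phi,\psi$. By \eqref{Aform},
\begin{align}\label{codazzi}
(\partial_\psi c)\phi-(\partial_\psi G)\phi-(\partial_\phi c)\psi+(\partial_\phi G)\psi\quad\text{is constant in }x .
\end{align}
Take $\phi,\psi$ supported near $x_0$ and equal to $\frac12(\xi\cdot(x-x_0))^2$ and $\frac12(\eta\cdot(x-x_0))^2$ in a smaller neighbourhood. Evaluating \eqref{codazzi} outside the supports shows that the constant is zero. Evaluating it at $x_0$ gives the second identity.

Next let $\psi=\frac16(\eta\cdot(x-x_0))^3$ near $x_0$. At $x_0$ we have $\partial_\psi a=\partial_\psi g=0$ and $\partial_\psi b=0$. We also have
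\[
\partial_\psi\partial_{x_i}a=\eta_ia^\eta,\qquad\partial_\psi\partial_{x_i}g=\eta_ig^\eta,\qquad\partial_\psi D\log m=DA\psi=-g(\eta)\eta .
\]
By \eqref{split}, $\partial_\psi\zeta\cdot\xi=-a^\eta(\eta,\xi)+g(\eta)a(\eta,\xi)$. Differentiating $q(\eta)=a(\eta)g(\eta)$ in $\eta$ along $\xi$ gives
\[
2a^\eta(\eta,\xi)=g(\eta)a(\eta,\xi)+a(\eta)g(\eta,\xi).
\]
Hence $2\partial_\psi\zeta\cdot\xi=g(\eta)a(\xi,\eta)-a(\eta)g(\xi,\eta)$. Now apply $\partial_\psi$ to \eqref{symbol} with $\pi=g(\xi)$. At $x_0$ the result is
\[
2g(\xi,\eta)a^\eta(\xi)-2a(\xi,\eta)g^\eta(\xi)+g(\xi)g(\eta)a(\xi,\eta)=g(\xi,\eta)g(\xi)a(\eta).
\]
By \eqref{sym}, the left side is symmetric in $\xi,\eta$. Therefore
\[
g(\xi,\eta)\big[g(\xi)a(\eta)-g(\eta)a(\xi)\big]=0\qquad\text{for all }\xi,\eta .
\]
One of the two polynomial factors vanishes identically. In either case $g(x_0)$ is a multiple of $a(x_0)$. So $g=\gamma a$ for a smooth function $\gamma$, and $\gamma\ge0$ because $q\ge0$.

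\emph{Step 2. $\gamma$ does not depend on $x$.}
With $\pi=\gamma a(\xi)$, identity \eqref{symbol} reduces to $aD\gamma=\gamma\zeta$. Since $\dv(m\zeta)=0$,
\[
\int a(D\gamma)\,m\,dx=\frac12\int m\zeta\cdot D(\gamma^2)\,dx=0 .
\]
Thus $\gamma$ is constant and $\gamma\zeta=0$. Hence $G=\gamma L$, and \eqref{Agibbs} holds with numbers $c,\gamma$ that may still depend on $w$. If $\gamma=0$, Lemma \ref{local} gives $cL=cL^\dagger$. So $L$ is symmetric unless $c=\gamma=0$.

\emph{Step 3. $c$ and $\gamma$ do not depend on $w$.}
We have $(\partial_\psi G)\phi=(\partial_\psi\gamma)L\phi+\gamma Q(\phi,\psi)$. Fix $\psi$. For every $\phi$ with $\partial_\phi c=\partial_\phi\gamma=0$, statement \eqref{codazzi} says that
\[
(\partial_\psi c)\phi-(\partial_\psi\gamma)L\phi\quad\text{is constant in }x .
\]
These $\phi$ form a subspace of codimension at most $2$ in $C^\infty(\T^d)$. If $(\partial_\psi c,\partial_\psi\gamma)\ne(0,0)$, the displayed condition has a finite-dimensional solution space, since $L$ is elliptic. Hence $\partial_\psi c=\partial_\psi\gamma=0$, and $c,\gamma$ are constant on the convex set $\cW$.

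If $c=\gamma=0$, then $K=0$ by \eqref{response}. So $Q=0$ throughout $\cW$, and $F$ is affine. Otherwise every $L_w$ is symmetric with respect to $m[w]$. Integrating \eqref{Agibbs} along the segment from $0$ to $w$ shows that
\[
\log m[w]-cw+\gamma F[w]-h\quad\text{is constant in }x,\qquad\text{where } h=\log m[0]+\gamma F[0].
\]

\emph{Step 4. In the latter case, $c\ge0$.}
By \eqref{response} and \eqref{Agibbs}, $K=-cL+\gamma L^2$. Lift these operators to $\R^d$. The function $Lx_1=m^{-1}\dv(mae_1)$ is periodic with zero $m$-mean. So there is a periodic $\chi$ such that $y=x_1+\chi$ solves $Ly=0$.

Put $\phi=e^{i\varepsilon y}$, so that $L\phi=-\varepsilon^2a(Dy)\phi$. The product of any derivative of $\phi$ with any derivative of $\bar\phi$ is periodic. We may therefore integrate by parts over a period cell, and obtain
\[
0\le\int Q(\phi,\bar\phi)\,m\,dx=\int\bar\phi\,K\phi\,m\,dx=c\varepsilon^2\int a(Dy)\,m\,dx+\gamma\varepsilon^4\int a(Dy)^2m\,dx .
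\]
Since $Dy\not\equiv0$, letting $\varepsilon\to0$ gives $c\ge0$. Thus $F$ is Gibbsian.
\end{proof}

The Gibbsian Hamiltonians form two families.

\begin{lemma}\label{families}
1) $F$ is Gibbsian with $\gamma=0$ if and only if, on $\cW$,
\begin{align}\label{quadratic}
F[w]=e^{-h}\dv(e^haDw)+\frac c2\,aDw\cdot Dw+k
\end{align}
for some constant $c>0$, smooth functions $h(x),k(x)$ and a smooth positive definite $a(x)$.

2) Let $\gamma>0$, $c\ge0$, $h\in C^\infty(\T^d)$ and $N=e^{h-\gamma F}$. Then $F$ is Gibbsian with these data if and only if $e^{cw}N[w]$ is variational, that is, its linearization is symmetric in $L^2(dx)$ at every $w\in\cW$. In that case
\begin{align}\label{rankone}
N_{YY}(\xi\otimes\xi,\xi\otimes\xi)=0\quad\text{at }(x,Dw,D^2w),\quad\text{for all }x,\ \xi\text{ and }w\in\cW .
\end{align}
\end{lemma}

\begin{proof}
For Gibbsian $F$, \eqref{response} and \eqref{Agibbs} give $K=-cL+\gamma L^2$. Hence $q(\xi)=\gamma a(\xi)^2$.

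If $\gamma=0$, then \eqref{psd} shows that $a$ does not depend on $w$. Symmetry gives
\[
L_w\phi=e^{-h-cw}\dv(e^{h+cw}aD\phi).
\]
The identity $F[w]=F[0]+\int_0^1L_{rw}w\,dr$ now gives \eqref{quadratic}. Conversely, linearizing \eqref{quadratic} gives this $L_w$.

For 2), the linearization of $e^{cw}N[w]$ is $e^{cw}N[w](c-\gamma L_w)$. This proves the equivalence. Finally, $N_{YY}(\xi\otimes\xi,\xi\otimes\xi)=N(\gamma^2a(\xi)^2-\gamma q(\xi))=0$.
\end{proof}

\section{Monotonicity results}\label{monosec}

Lemma \ref{slow} only concerns long periods. We now show that the absence of a geometric phase can give monotonicity over all periods. The argument uses convex duality at a fixed law, in the spirit of Donsker--Varadhan \cite{DV}.

\begin{theorem}\label{mono}
Let Assumption \ref{A2} hold.

1) If $F$ is period-monotone, then it is affine or Gibbsian.

2) If $F$ is Gibbsian and every smooth positive probability density equals $m[z]$ for some $z\in\cW$, then $F$ is period-monotone.
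\end{theorem}

\begin{proof}
Part 1) follows from Lemma \ref{slow} and Theorem \ref{classify}.

For 2), let $\tau<\tau'$. Let $u$ be admissible with finite cost, and let $\mu$ solve \eqref{fp}. We construct a feedback that produces the same $\mu$ at period $\tau'$ and costs no more.

\emph{Step 1.} Choose $z_s\in\cW$ with mean zero and $m[z_s]=\mu_s$. This means that
\[
cz_s-\gamma F[z_s]+\kappa_s=\log\mu_s-h
\]
for some constant $\kappa_s$. We check that $z_s$ is a loop. This is clear if $\gamma=0$. If $\gamma>0$, the strong maximum principle and $c\ge0$ show that $z_s$ is unique, and hence periodic. The linearization $(\phi,\kappa)\mapsto c\phi-\gamma L\phi+\kappa$, with $\phi$ of mean zero, is an isomorphism between the corresponding H\"older spaces of every order. By the implicit function theorem, $z_s(x)$ is smooth in $(s,x)$.

\emph{Step 2.} Let $u^0=u[z_s]$, so that $(\cL^{u^0})^*\mu_s=0$. By \eqref{fenchel},
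\[
\iint\ell(x,u^0)\mu=-\iint F[z_s]\mu .
\]
By Theorem \ref{classify}, $\Gamma(z)=0$. So \eqref{key} gives
\[
\iint\ell(x,u)\mu\ge-\iint F[z_s]\mu-\frac{\Gamma(z)}\tau=\iint\ell(x,u^0)\mu .
\]
Put $\vartheta=\tau/\tau'$ and $u'=\vartheta u+(1-\vartheta)u^0$. Then
\[
(\cL^{u'})^*\mu=\vartheta\tau^{-1}\partial_s\mu=(\tau')^{-1}\partial_s\mu .
\]
Thus $u'$ produces $\mu$ at period $\tau'$, and collects the same reward $\iint V\mu$. By convexity of $\ell$, its cost is at most that of $u$. Taking the supremum over $u$ gives $\rho_V(\tau')\ge\rho_V(\tau)$.
\end{proof}

For Hamiltonians that are finite everywhere, no further hypothesis is needed.

\begin{theorem}\label{finite}
Let Assumption \ref{A2} hold with $\cO=\T^d\times\R^d\times\mathbb S^d$. Then $F$ is period-monotone if and only if it is affine or has the form \eqref{quadratic}.
\end{theorem}

\begin{proof}
Here $\cW=C^\infty(\T^d)$, and every point of $\cO$ has the form $(x,Dw(x),D^2w(x))$.

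Suppose that $F$ is Gibbsian with $\gamma>0$, and let $\xi\ne0$. By \eqref{rankone}, the function $r\mapsto N(x,p,Y+r\xi\otimes\xi)$ is affine on $\R$. It is positive, and it is strictly decreasing because $F_Y$ is positive definite. This is impossible. Necessity now follows from Theorem \ref{mono} 1) and Lemma \ref{families}.

If $F$ is affine, the only feedback with finite cost is $u[0]$, and $\rho_V$ is constant. If $F$ has the form \eqref{quadratic}, then $\mu=m[(\log\mu-h)/c]$ for every smooth positive probability density $\mu$. So Theorem \ref{mono} 2) applies.
\end{proof}

For a general domain, we ask that the stationary ergodic and discounted HJB equations have smooth solutions.

\begin{theorem}\label{iff}
Let Assumption \ref{A2} hold. Suppose that for every $f\in C^\infty(\T^d)$ and $\beta\ge0$ there is $w\in\cW$ such that $F[w]+f-\beta w$ is constant. Then the following are equivalent:

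1) $F$ is period-monotone;

2) $\Gamma$ vanishes on every loop;

3) $F$ is affine or Gibbsian.
\end{theorem}

\begin{proof}
By Lemma \ref{slow} and Theorem \ref{classify}, only the implication from 3) to 1) remains.

Let $F$ be Gibbsian with $\gamma>0$. Given a smooth positive probability density $\mu$, take $\beta=c/\gamma\ge0$ and $f=(\log\mu-h)/\gamma$. The resulting $w$ satisfies $m[w]=\mu$, so Theorem \ref{mono} 2) applies.

In the other cases, $F$ agrees on $\cW$ with an operator $\tilde F$ that is defined on all smooth functions and is affine or of the form \eqref{quadratic}. Given a smooth $z$, take $\beta=0$ and $f=-\tilde F[z]$. Then $\tilde F[w]-\tilde F[z]$ is constant, and the strong maximum principle shows that $w-z$ is constant. Thus $z\in\cW$. Hence $\cO$ is the whole space, and Theorem \ref{finite} applies.
\end{proof}

\section{Connection with eigenvalues and Monge--Amp\`ere equations}\label{conn}

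For $F$ as in \eqref{quadratic}, the function $y=e^{cw/2}$ transforms \eqref{hjb} into
\[
\tau^{-1}\partial_sy+e^{-h}\dv(e^haDy)+\frac c2(k+V)y=\frac c2\rho\,y .
\]
So the sufficiency in Theorem \ref{finite} is essentially the theorem of \cite{LLPZ}, on the torus. The new part is the necessity. For example, let $H(x,p)$ be smooth on $\T^d\times\R^d$, convex in $p$ and not affine in $p$. Then $\Delta w+H(x,Dw)$ is period-monotone exactly when
\[
H(x,p)=\frac c2|p|^2+Dh(x)\cdot p+k(x)
\]
for some $c>0$ and smooth $h,k$. In particular, evenness in $p$ and independence of $x$ are not enough, even for $d=1$.

In the second family, \eqref{rankone} says that $N$ is affine along rank-one directions, as the determinant is. We give two examples.

\begin{theorem}\label{examples}
Let $c\ge0$. The Hamiltonians
\begin{align*}
F_1&=-\log\det(I-Y)&&\text{on }\{Y<I\},\\
F_2&=-\log\Big(1-\tr Y-\frac c2|p|^2\Big)&&\text{on }\Big\{\tr Y+\frac c2|p|^2<1\Big\}
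\end{align*}
are period-monotone on $\T^d$, for every $d\ge1$.
\end{theorem}

\begin{proof}
Both satisfy Assumption \ref{A2}. We check the hypotheses of Theorem \ref{mono} 2), with $h=0$, $\gamma=1$ and $N=e^{-F}$.

For $F_1$, the cofactor matrix of $I-D^2w$ is divergence free. Hence
\[
L_w\phi=N^{-1}\dv\big(\mathrm{cof}(I-D^2w)D\phi\big),
\]
which is symmetric with respect to $N\,dx$. For every smooth positive probability density $\mu$ on $\T^d$, the equation $\det(I-D^2z)=\mu$ has a smooth periodic solution with $D^2z<I$; see Li \cite{Li} and Caffarelli--Li \cite{CL}. Then $m[z]=\mu$.

For $F_2$ we have $L_w\phi=(e^{cw}N)^{-1}\dv(e^{cw}D\phi)$, which is symmetric with respect to $e^{cw}N\,dx$. It remains to solve $e^{cz}N[z]=\mu$. If $c=0$, this is the Poisson equation $1-\Delta z=\mu$. If $c>0$, put $y=e^{cz/2}$. The equation becomes
\[
-\frac2c\Delta y+y=\frac\mu y .
\]
The constants $\min\sqrt\mu$ and $\max\sqrt\mu$ are ordered sub- and supersolutions, so there is a smooth positive solution. In both cases $1-\Delta z-\frac c2|Dz|^2=e^{-cz}\mu>0$, so $z\in\cW$.
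\end{proof}

For $F_1$, the state is a martingale and the controller chooses its diffusion matrix at the cost $\tr a-d-\log\det a$. Up to normalization, this is the integrand of Gantert's specific relative entropy \cite{Gan}. For $F_2$ with $c>0$, the controller chooses a drift $b$ and a scalar diffusion $a=\alpha I$ at the cost
\[
\alpha-1-\log\alpha+\frac{|b|^2}{2c\alpha}.
\]
Here both parameters of the Gibbs law are positive.

\section*{Conclusions}

With bounded controls as in Assumption \ref{A1}, every system on which the control acts has a reward that resonates at a prescribed period. For smooth Hamiltonians on the torus, a slower cycle can be at least as good for every reward only if the geometric phase vanishes. Apart from the affine case, this happens exactly for the reversible quadratic Hamiltonians and for the logarithmic family of Lemma \ref{families}. Our converse for the logarithmic family needs a solvability hypothesis, which we have verified in two examples. We have not determined for which members of that family it holds, and we have not classified nonsmooth Hamiltonians with unbounded controls.

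\end{document}
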